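# Optimal Designs for the Online Forgetting Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Data retention rules can force an online regression to work from its last $s$ observations. We ask how small the regret can then be if the sequence of $d$-dimensional contexts is as favorable as possible. A perfectly balanced sequence pays $\sigma^2d/s$ per step, and this is not optimal. We prove that the minimum is $\sigma^2(2^{d/s}-1)$, up to a factor $1+O(s^{-1/2})$ that is uniform in $1\le d\le s$. The next term changes its order at $d\approx\sqrt s$, and we find its sharp constant below that threshold. We also show that every near-optimal sequence is on the verge of rank swinging. The main tool is a dimension-free stability theorem for a matrix version of Shapiro's cyclic sum.

## 1 Introduction

Privacy regulations often allow a platform to keep a record only for a fixed period. Li, Wang and Cheng [1] model this by the *First In First Delete* (FIFD) scheme, in which each new observation displaces the oldest of $s$ stored ones. They bound the regret of `FIFD-OLS` from above through the cumulative representation term

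$$\sum_t x_t^\top\big(x_{t-s}x_{t-s}^\top+\dots+x_{t-1}x_{t-1}^\top\big)^{-1}x_t .$$

They attribute its bad behavior to *rank swinging* of the Gram matrix, and leave lower bounds open.

In this paper we ask how small this term can be. That is, how much of the cost of forgetting survives when the contexts, and their order of arrival, are chosen in the learner's favor? For i.i.d. contexts, Mourtada [2] shows that each step costs at least $d/(s-d+1)$ in expectation, but this does not apply to a scheduled sequence. Other work on limited retention treats adversarial rewards [3] or the choice of which records to keep [4].

For $d=1$ the term is, up to time reversal, the cyclic sum of Shapiro and Diananda. Let $B(s)/s$ be its least average over periodic sequences. Drinfeld [5] found $B(2)=0.989\ldots$, Sadov [6] proved $B(s)\ge s(2^{1/s}-1)$, and Sheremet [7] recently proved $B(s)\to\log2$ using sharply concentrated peaks. Trace versions of Shapiro's inequality for short cycles appear in [8]. We know of no work on the best constant for $d\ge2$, which is our subject.

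**Our Contribution.** We first prove the lower bound $2^{d/s}-1$. This step extends Sadov's blocking argument to determinants. We then construct the `FIFD-Burst` design, which attains the bound asymptotically for every ratio $d/s$. Interleaving $d$ scalar solutions would not suffice: it loses a constant factor whenever $s/d$ tends to a non-integer.

The main work is a stability analysis whose constants depend on neither $d$ nor $s$. It shows that, for $d/s$ bounded away from one, the least excess over the bound is of order $\min\{1,d/\sqrt s\}$ per $s$ steps. It gives the sharp constant when $d=o(\sqrt s)$. It also shows that in a near-optimal design, the old and new parts of the memory must cover nearly complementary subspaces.

**Notation.** Logarithms are natural, and $\operatorname{ld}=\log\det$. We write $\Phi_{[a,b]}=\sum_{t=a}^bx_tx_t^\top$. The Gram matrix of the memory after step $u$ is $A_u=\Phi_{[u-s+1,u]}$. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. Throughout, $1\le d\le s$ and

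$$a=\frac{d\log2}{s},\qquad \Gamma_0=2^{d/s}-1=e^a-1\le\frac ds .$$

## 2 Statistical Design Problem under Data Deletion

A *design* is a sequence $x_1,x_2,\ldots\in\mathbb R^d$ fixed in advance. The responses are $y_t=\langle x_t,\theta_\star\rangle+\xi_t$, with independent $N(0,\sigma^2)$ noise. A FIFD algorithm $\mathcal A$ may know the whole design, but its prediction $\hat y_t$ may use only the responses $y_{t-s},\dots,y_{t-1}$. Its regret is

$$R_{T,s}(\mathcal A)=\sum_{t=s+1}^T(\langle x_t,\theta_\star\rangle-\hat y_t)^2 .$$

Following the standing conditions of [1], we call a design *admissible* if $\sup_t\|x_t\|_2<\infty$ and $\inf_{u\ge s}\lambda_{\min}(A_u)>0$. For $t>s$, put

$$c_t=x_t^\top A_{t-1}^{-1}x_t,\qquad \ell_t=\log(1+c_t).$$

The following fact is standard.

**Lemma 1.** *For an admissible design, $\inf_{\mathcal A}\sup_{\theta_\star\in\mathbb R^d}\mathbb E R_{T,s}(\mathcal A)=\sigma^2\sum_{t=s+1}^Tc_t$, and `FIFD-OLS` attains this value.*

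*Proof.* The least squares prediction is unbiased with variance $\sigma^2c_t$. Under the prior $N(0,\sigma^2I/\lambda)$, the Bayes risk at step $t$ is $\sigma^2x_t^\top(A_{t-1}+\lambda I)^{-1}x_t$. Sum over $t$ and let $\lambda\to0$. ∎

**Definition 1** (Minimal Regret Rate). The *regret rate* of an admissible design is $\rho=\liminf_{T\to\infty}T^{-1}\sum_{t=s+1}^Tc_t$. Its infimum over admissible designs is $\Gamma(s,d)$.

**Remark** (Time averages). Given a design, choose horizons $T_j$ along which the lower limit is attained. For a bounded sequence $f$, let $\langle f\rangle$ be the limit of $T_j^{-1}\sum_{t\le T_j}f(t)$ along a fixed free ultrafilter. This average is linear, positive and shift invariant, and it obeys Jensen's inequality. It ignores finitely many terms, and $\langle c\rangle=\rho$. By admissibility, $c_t$, $\ell_t$ and $\operatorname{ld}A_u$ are bounded.

## 3 FIFD Regret Lower Bound

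In this section we prove the lower bound and then describe the designs that nearly attain it.

### 3.1 Forgetting Slack

For $t>u\ge s$ we have $A_{t-1}\preceq A_u+\Phi_{[u+1,t-1]}$. The matrix determinant lemma therefore gives

$$\sum_{t=u+1}^{v}\ell_t\ \ge\ \operatorname{ld}(A_u+\Phi_{[u+1,v]})-\operatorname{ld}A_u\qquad(v\ge u).\tag{1}$$

**Definition 2** (Forgetting Slack). For $u\ge s$, let

$$H(u)=\sum_{t=s+1}^u\ell_t-\tfrac12\operatorname{ld}A_u,\qquad g(u)=H(u+s)-H(u)-d\log2,\qquad \bar g=\langle g\rangle .$$

**Theorem 1** (Regret Lower Bound). *Every admissible design has $g(u)\ge0$. If $T>s$ is a multiple of $s$, then*

$$\frac1{T-s}\sum_{t=s+1}^Tc_t\ \ge\ 2^{d/s}\Big(\frac{\det A_T}{\det A_s}\Big)^{\frac1{2(T-s)}}-1 .$$

*Moreover,*

$$\langle\ell\rangle=a+\frac{\bar g}s,\qquad \rho\ \ge\ \Gamma_0+\frac{\bar g}s+\frac12\big\langle(\ell-a)^2\big\rangle.\tag{2}$$

*Proof.* Write $g(u)=g_1+g_2$, where

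$$g_1=\sum_{t=u+1}^{u+s}\ell_t-\operatorname{ld}(A_u+A_{u+s})+\operatorname{ld}A_u,\qquad g_2=\operatorname{ld}\frac{A_u+A_{u+s}}2-\frac{\operatorname{ld}A_u+\operatorname{ld}A_{u+s}}2 .$$

Then $g_1\ge0$ by (1), and $g_2\ge0$ by concavity of $\operatorname{ld}$. Summing over $u=s,2s,\dots,T-s$ and applying Jensen's inequality to $c_t=e^{\ell_t}-1$ gives the finite-horizon bound.

Averaging the definition of $g$ gives the identity in (2). The inequality follows by averaging $e^\ell\ge e^a+e^a(\ell-a)+\frac12(\ell-a)^2$, which holds because $\ell,a\ge0$. ∎

### 3.2 Rank Swinging of Near-Optimal Designs

For $u\ge0$ and $0\le r\le s$, let $\lambda_1(u,r)\ge\dots\ge\lambda_d(u,r)$ be the eigenvalues of $A_{u+s}^{-1}\Phi_{[u+1,u+r]}$. They are the shares of information that the oldest $r$ records of a memory hold in the different directions. Each is nondecreasing in $r$, from $0$ at $r=0$ to $1$ at $r=s$. Put

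$$\tau(u,r)=\sum_i\lambda_i(u,r),\qquad \mu(u,r)=\sum_i\lambda_i(u,r)\big(1-\lambda_i(u,r)\big),$$

$$\mathcal E(u,r)=\tau(u,r)-\tau(u-s,r)+11g(u).$$

Shift invariance gives $\langle\mathcal E(\cdot,r)\rangle=11\bar g$.

**Lemma 2** (Comparison of Consecutive Memories). *For $u\ge s$ and $0\le r\le s$:*

(a) $\sum_i\lambda_i(u-s,r)\big(1-\lambda_i(u,r)\big)\le5g(u)$.

(b) $0\le\mu(u-s,r)+\mu(u,r)+g(u)\le\mathcal E(u,r)$.

(c) *If $g(u)\le1/8$, then* $|H(u+r)-H(u)-\tau(u,r)\log2|\le8\,\mathcal E(u,r)$.

*Proof.* The term $g_2$ forces consecutive memories to have similar Gram matrices. The term $g_1$ forces the records already deleted to be nearly orthogonal to those about to arrive. The details are in Appendix A.

Call a design a *coordinate design* if each $x_t$ is a multiple of a vector from one fixed basis.

**Theorem 2** (Structure of Near-Optimal Designs). *Suppose an admissible design has $\rho\le(1+\varepsilon)\Gamma_0$ with $0<\varepsilon\le1$.*

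(a) *For every $r$, we have $\langle\mu(\cdot,r)\rangle\le5\varepsilon d$.*

(b) *If $s$ is even and the design is also admissible for memory $s/2$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t=s+1}^Tx_t^\top\Phi_{[t-s/2,t-1]}^{-1}x_t\ \ge\ (5\varepsilon)^{-d/s}-1 .$$

(c) *If it is a coordinate design, then $\varepsilon\ge\frac1{60}(d/s)^3\operatorname{dist}(s/d,\mathbb Z)^2$.*

*Proof.* See Appendix B.

**Remarks.** In a well-mixed design with $s\gg d$, all shares are close to $r/s$. Part (a) says that in a near-optimal design almost all shares are close to $0$ or $1$. Deleting an additional portion of the memory then nearly erases some directions and leaves the others intact. Thus near-optimality forces an approximate form of the rank loss described in [1]. Part (b) quantifies the resulting fragility. Part (c) shows that optimal designs must in general mix coordinates.

### 3.3 Concentration of Regret

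The next lemma says that small slack forces the regret onto a small set of time steps.

**Lemma 3** (Dimension-Free Stability). *For each $\eta\in(0,1)$ there is $g_0>0$, depending only on $\eta$, with the following property. If $\bar g\le g_0$, there are weights $w_t\in[0,1]$ such that*

$$\langle w\rangle\le\frac ds+(1+\eta)\frac{\bar g}{\log2},\qquad \langle w\ell\rangle\ge(1-\eta)a .$$

*Proof.* Most regret is incurred while some share passes from $0$ to $1$. A time at which a share is fractional forces slack of about $\log 2$ along the arithmetic progression of step $s$ through that time. The details are in Appendix C.

## 4 FIFD-Burst Design

By (2), a good design needs both small slack and nearly constant $\ell_t$. We obtain them by refreshing the coordinates one after another, at a constant rate of log-determinant growth.

### 4.1 Construction

Choose positive integers $q,J$. Put $n=qJ$, $b=q(\lceil J/d\rceil+1)$ and $p=s-b$, and assume

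$$d\le(q-1)J,\qquad n\le p.\tag{3}$$

> **`FIFD-Burst`$(q,J)$**
>
> 1. For $0\le j\le J$, let $\Lambda_j$ be diagonal with $i$th entry $2^{\min\{1,(jd/J-i+1)_+\}}$. Thus $\Lambda_0=I$, $\Lambda_J=2I$ and $\det\Lambda_j=2^{jd/J}$.
> 2. For $j=1,\dots,J$, output a group of $q$ vectors with Gram matrix $\Lambda_j-\Lambda_{j-1}$. Choose them so that adding their outer products to $\Lambda_{j-1}$ in turn multiplies the determinant by $2^{d/n}$ each time.
> 3. Output $p-n$ zero vectors, and repeat the whole list with period $p$.

Step 2 is a form of the geometric mean decomposition [9]. The use of vectors with short overlapping supports resembles the spectral tetris construction of frames [10].

**Lemma 4.** *Under (3), the design exists, is admissible, and satisfies $\rho\le\frac np(2^{d/n}-1)$.*

*Proof.* See Appendix D.

### 4.2 Minimal Regret

The following theorem is our main result.

**Theorem 3** (Minimal Regret under FIFD).

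(a) *There is an absolute constant $C$ such that, for all $1\le d\le s$,*

$$2^{d/s}-1\ \le\ \Gamma(s,d)\ \le\ \Big(1+\frac C{\sqrt s}\Big)\big(2^{d/s}-1\big).$$

(b) *For each $\beta\in(0,1)$ there are constants $c_\beta,C_\beta>0$ such that, whenever $d\le(1-\beta)s$,*

$$c_\beta\min\Big\{1,\frac d{\sqrt s}\Big\}\ \le\ s\big(\Gamma(s,d)-\Gamma_0\big)\ \le\ C_\beta\min\Big\{1,\frac d{\sqrt s}\Big\}.$$

(c) *If $s\to\infty$ and $d=o(\sqrt s)$, then*

$$s\big(\Gamma(s,d)-\Gamma_0\big)=\Big(\sqrt{2\log^32}+o(1)\Big)\frac d{\sqrt s}.$$

*Proof.* The upper bounds follow by tuning Lemma 4 (Appendix D). The lower bound in (a) is Theorem 1. The other lower bounds balance the slack against the cost of concentration given by Lemma 3 (Appendix E).

**Remarks.** Refreshing one direction in $m$ steps has two relative costs. Convexity of $e^\ell$ costs about $\log2/(2m)$, and shortening the period costs about $m/s$. The best choice is $m\approx\sqrt{s\log2/2}$. Once $d$ exceeds the order of $\sqrt s$, these bursts no longer fit in the memory, which explains the transition in (b).

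The designs are periodic, so Theorem 3 also holds for the best constant in the cyclic inequality. At $s=d$, cycling through a basis gives $\Gamma=\Gamma_0=1$. By (b), this is the only case of equality.

## 5 Numerical Example

The gain is already visible from reordering unit vectors. Let $d\ge2$ and $s=m(d+1)-1$, and present each basis vector $m$ times in a row, cyclically. The successive steps of a run have $c_t=1/m,\dots,1/(2m-1)$. For $d=100$, $m=5$ and $s=504$, the closed forms give the following values.

| Design | Formula | Regret per step, divided by $\sigma^2$ |
|---|---|---|
| i.i.d. Gaussian (expected) | $d/(s-d-1)$ | 0.2481 |
| Basis vectors, round robin | $1/m$ | 0.2000 |
| Basis vectors, runs of length $m$ | $\frac1m\sum_{j=m}^{2m-1}\frac1j$ | 0.1491 |
| Lower bound | $2^{d/s}-1$ | 0.1474 |

The design with runs is within 1.2% of the lower bound. It is also fragile: with memory $495$, its rank swings between $99$ and $100$.

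## 6 Discussion and Conclusion

We determined the least regret of FIFD regression to first order for all $d\le s$. For $d\ll s$ it is smaller than that of a balanced design by the factor $\log2$, and approaching it requires a memory that is close to losing rank.

We have not found the sharp second-order constant for $d\gtrsim\sqrt s$, or the order of that term when $d/s\to1$. The statistical interpretation concerns unrestricted $\theta_\star$ and designs that do not react to the responses.

## References

[1] Y. Li, C.-H. Wang and G. Cheng. Online forgetting process for linear regression models. arXiv:2012.01668, 2020.

[2] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

[3] J. Schneider and K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024.

[4] N. Immorlica, B. Lucier, M. Mobius and J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024.

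[5] V. G. Drinfeld. A cyclic inequality. *Math. Notes* 9, 68–71, 1971.

[6] S. Sadov. Lower bound for cyclic sums of Diananda type. arXiv:1509.01578, 2015.

[7] D. Sheremet. The sharp Sadov constant and local spectral stability for Shapiro–Diananda cyclic sums. arXiv:2606.05504, 2026.

[8] P. N. Choudhury and K. C. Sivakumar. Nesbitt and Shapiro cyclic sum inequalities for positive definite matrices. *Adv. Oper. Theory* 7, 2022.

[9] Y. Jiang, W. W. Hager and J. Li. The geometric mean decomposition. *Linear Algebra Appl.* 396, 2005.

[10] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang and Z. Zhou. Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.* 30, 2011.

---

# Supplement to "Optimal Designs for the Online Forgetting Process"

## A Comparison of Consecutive Memories

We prove Lemma 2. Fix $u,r$, and write $g=g(u)=g_1+g_2$ as in Theorem 1. All quantities in the lemma are invariant under an invertible linear map of the contexts. We may therefore assume

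$$A_u=\tfrac12(I+E),\qquad A_{u+s}=\tfrac12(I-E)$$

with $E$ symmetric. Then $g_2=-\frac12\operatorname{ld}(I-E^2)$. Comparing eigenvalues, and using $(1-z)^2\le-\log z$ on $(0,1]$, gives

$$\|E\|_F^2\le2g_2,\qquad \|I-(I-E^2)^{1/2}\|_F^2\le g_2.\tag{4}$$

Let $P=\Phi_{[u-s+1,u-s+r]}$ and $Q=\Phi_{[u+r+1,u+s]}$, so that $I-P-Q=A_{u+r}\succ0$. Define $X$, $Y$ and $Z=I-Y$ by

$$P=A_u^{1/2}XA_u^{1/2},\qquad Q=A_{u+s}^{1/2}ZA_{u+s}^{1/2}.$$

Then $0\preceq X,Y\preceq I$. The eigenvalues of $X$ are $\lambda_i(u-s,r)$, and those of $Y$ are $\lambda_i(u,r)$.

**Part (a).** Put

$$\omega=\sum_{t=u+1}^{u+r}\ell_t-\operatorname{ld}(I-Q)+\operatorname{ld}A_u,\qquad \nu=\operatorname{ld}(I-P)+\operatorname{ld}(I-Q)-\operatorname{ld}(I-P-Q).$$

Inequality (1) started at $u$ gives $\omega\ge0$. Started at $u+r$, it gives

$$\sum_{t=u+r+1}^{u+s}\ell_t\ge\operatorname{ld}(I-P)-\operatorname{ld}(I-P-Q).$$

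Hence $\omega+\nu\le g_1$.

Let $\tilde P=(I-P)^{-1}P\succeq P$ and $\tilde Q=Q(I-Q)^{-1}\succeq Q$. We have

$$I-P-Q=(I-P)(I-\tilde P\tilde Q)(I-Q).$$

The eigenvalues of $\tilde P\tilde Q$ are real and nonnegative. They are also below $1$. Indeed, if $P$ is replaced by $\zeta P$, the left side stays nonsingular for $0\le\zeta\le1$, so no eigenvalue reaches $1$. Therefore

$$g_1\ge\nu=-\operatorname{ld}(I-\tilde P\tilde Q)\ge\operatorname{tr}\tilde P\tilde Q\ge\operatorname{tr}PQ=\tfrac14\big\|X^{1/2}(I-E^2)^{1/2}Z^{1/2}\big\|_F^2 .$$

By (4) and the triangle inequality, $\|X^{1/2}Z^{1/2}\|_F\le2\sqrt{g_1}+\sqrt{g_2}\le\sqrt{5g}$. That is,

$$\operatorname{tr}X(I-Y)\le5g.\tag{5}$$

Von Neumann's trace inequality, $\operatorname{tr}XY\le\sum_i\lambda_i(X)\lambda_i(Y)$, now gives (a).

**Part (b).** Define

$$D=\operatorname{tr}X(I-Y)+\operatorname{tr}Y(I-X)=\|X-Y\|_F^2+\operatorname{tr}X(I-X)+\operatorname{tr}Y(I-Y).\tag{6}$$

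The first expression shows $|\operatorname{tr}X-\operatorname{tr}Y|\le D$. With (5), it also gives $D\le\operatorname{tr}Y-\operatorname{tr}X+10g$. Thus $D+g\le\mathcal E(u,r)$, and the second expression gives (b).

**Part (c).** The definitions of $\omega$ and $\nu$ give

$$H(u+r)-H(u)=\omega+\tfrac12\nu+\tfrac12\big[\operatorname{ld}(I-Q)-\operatorname{ld}(I-P)-\operatorname{ld}A_u\big],$$

where $0\le\omega+\nu/2\le g$. By Sylvester's determinant identity, the bracket equals $\Psi(1)$, where

$$\Psi(\zeta)=\operatorname{ld}\Big(I-\tfrac12Z^{1/2}(I-\zeta E)Z^{1/2}\Big)-\operatorname{ld}\Big(I-\tfrac12X^{1/2}(I+\zeta E)X^{1/2}\Big)-\operatorname{ld}\frac{I+\zeta E}2 .$$

We expand $\Psi$ at $0$.

*Value.* We have $\Psi(0)=\operatorname{ld}(I+Y)-\operatorname{ld}(I-X/2)$. The functions $\log(1+z)$ and $-\log(1-z/2)$ agree with $z\log2$ at $0$ and $1$, and their second derivatives are bounded by $1$ in absolute value. Each therefore differs from $z\log 2$ by at most $z(1-z)/2$ on $[0,1]$. Hence

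$$|\Psi(0)-2\log2\,\operatorname{tr}Y|\le(\tfrac12+\log2)D.$$

*Derivative.* We have $\Psi'(0)=\operatorname{tr}GE$, where $G=\varphi(X)+\varphi(Z)-I$ and $\varphi(z)=z/(2-z)$. Since $|\varphi(z)-z|\le z(1-z)$, equation (6) gives

$$\|G\|_F\le\|X-Y\|_F+\|X(I-X)\|_F+\|Y(I-Y)\|_F\le\sqrt{3D}.$$

So $|\Psi'(0)|\le\sqrt{6Dg}$ by (4).

*Remainder.* Since $g\le1/8$, we have $\|E\|_F\le1/2$. For $0\le\zeta\le1$, each of the three matrices in $\Psi$ is at least $I/4$. Each is affine in $\zeta$, with derivative of Frobenius norm at most $\|E\|_F/2$. Thus $|\Psi''|\le12\|E\|_F^2\le24g$.

The total error in (c) is at most

$$g+\tfrac12\Big[(\tfrac12+\log2)D+\sqrt{6Dg}+12g\Big]\le8(D+g)\le8\,\mathcal E(u,r).\qquad∎$$

## B Structure of Near-Optimal Designs

We prove Theorem 2. By (2) and $\Gamma_0\le d/s$,

$$\bar g\le\varepsilon d,\qquad \langle(\ell-a)^2\rangle\le2\varepsilon d/s.\tag{7}$$

**Part (a).** Averaging Lemma 2(b) gives $2\langle\mu(\cdot,r)\rangle\le10\bar g\le10\varepsilon d$.

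**Part (b).** Let $\ell'_t$ be the analogue of $\ell_t$ for memory $s/2$. Let $B_u=\Phi_{[u+1,u+s/2]}$, so that $A_{u+s}=B_u+B_{u+s/2}$. Apply (1) with memory $s/2$, average, and use shift invariance. With $\lambda_i=\lambda_i(u,s/2)$, this gives

$$\frac s2\langle\ell'\rangle\ge\Big\langle\operatorname{ld}A_{u+s}-\frac{\operatorname{ld}B_u+\operatorname{ld}B_{u+s/2}}2\Big\rangle=-\frac12\Big\langle\sum_i\log\big(\lambda_i(1-\lambda_i)\big)\Big\rangle\ge\frac d2\log\frac1{5\varepsilon}.$$

The last step is Jensen's inequality with (a). The claim follows from $\langle e^{\ell'}\rangle\ge e^{\langle\ell'\rangle}$.

**Part (c).** We may take the standard basis, so that all Gram matrices are diagonal. Assign each step to its coordinate, and assign zero contexts to the first coordinate.

In the block $[u+1,u+s]$, let coordinate $i$ receive $m_i$ steps, and let $L_i$ be the sum of their $\ell_t$. Put

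$$z_i=\tfrac12\log\frac{(A_{u+s})_{ii}}{(A_u)_{ii}},\qquad \gamma_i=L_i-z_i-\log2 .$$

Then $\sum_i\gamma_i=g(u)$, and the scalar case of (1) gives $\gamma_i\ge\log\cosh z_i$. Therefore $|z_i|\le\operatorname{arccosh}e^{\gamma_i}\le\gamma_i+\sqrt{2\gamma_i}$. Since $m_i$ is an integer,

$$a\operatorname{dist}(s/d,\mathbb Z)\le|m_ia-\log2|\le\sum_{t\text{ assigned to }i}|\ell_t-a|+2\gamma_i+\sqrt{2\gamma_i}.$$

Average over $i$ and $u$, and use (7). The right side becomes at most

$$\sqrt{2\varepsilon s/d}+2\varepsilon+\sqrt{2\varepsilon}\le5\sqrt{\varepsilon s/d}.$$

Since $(\log2)^2/25>1/60$, part (c) follows. ∎

## C Dimension-Free Stability

We prove Lemma 3. Choose an integer $K\ge2$ and $\delta\in(0,1/4)$ such that

$$\frac{K+176}{(K-1)(1-2\delta)}\le1+\eta,\qquad \log\frac{2-\delta}{1+\delta}>\Big(1-\frac\eta2\Big)\log2 .$$

Then choose $0<\epsilon<\delta^2/(5K)$ so small that $\kappa=(1+\sqrt{2\epsilon})/(1-\sqrt{2\epsilon})$ satisfies

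$$\log\frac{\kappa+1-\delta}{\kappa+\delta}\ge\Big(1-\frac\eta2\Big)\log2.$$

Put $g_0=\eta\epsilon/(2K+2)$. All these choices depend only on $\eta$.

Call $u\ge s$ *good* if $g(u+ks)\le\epsilon$ for $0\le k\le K$. If $\bar g\le g_0$, Markov's inequality shows that the good times have density at least $1-\eta/2$.

For good $u$, $1\le k\le K-1$ and $1\le r\le s$, call $(u,k,r)$ *active* if some index $i$ satisfies

$$\lambda_i(u+ks,r)\ge\delta\quad\text{and}\quad\lambda_i(u+ks,r-1)\le1-\delta.\tag{8}$$

For fixed $u,k,i$, the solutions of (8) form a nonempty interval $r_i^-<r\le r_i^+$. The share is below $\delta$ at $r_i^-$ and above $1-\delta$ at $r_i^+$. Strictly between these points it lies in $[\delta,1-\delta]$. Define

$$w_t=\frac{\#\{(k,r):(t-ks-r,k,r)\text{ is active}\}}{(K-1)s}\in[0,1].$$

**Step 1: Active steps carry the regret.** Fix a good $u$ and $1\le k\le K-1$, and put $v=u+ks$. By (4), $A_v\preceq\kappa A_{v+s}$. Hence $A_{v+r-1}\preceq\kappa A_{v+s}+\Phi_{[v+1,v+r-1]}$, and the determinant lemma gives

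$$\ell_{v+r}\ge\sum_{i=1}^d\log\frac{\kappa+\lambda_i(v,r)}{\kappa+\lambda_i(v,r-1)}.$$

Every summand is nonnegative. Sum over the active $r$, keeping for each $i$ only the interval $(r_i^-,r_i^+]$. The result is at least $(1-\eta/2)d\log2$. Averaging over $u$ and $k$ gives

$$\langle w\ell\rangle\ge(1-\eta/2)^2a\ge(1-\eta)a .$$

**Step 2: A fractional share forces a complete transition.** Fix a good $u$ and $r$, and write $\lambda_i^k=\lambda_i(u+ks,r)$. Let $N(u,r)$ count the pairs $(i,k)$ with $1\le k\le K-1$ and $\lambda_i^k\in[\delta,1-\delta]$. Put

$$\epsilon_i=\sum_{k=1}^K\lambda_i^{k-1}(1-\lambda_i^k).$$

Lemma 2(a) gives $\sum_i\epsilon_i\le5K\epsilon<\delta^2$.

For $x,y,z\in[0,1]$ we have $x(1-z)\le x(1-y)+y(1-z)$. Consequently,

$$\lambda_i^j(1-\lambda_i^k)\le\epsilon_i\qquad(0\le j<k\le K).$$

So each $i$ is counted in $N(u,r)$ at most once. If it is counted, then $\lambda_i^0\le\epsilon_i/\delta$ and $\lambda_i^K\ge1-\epsilon_i/\delta$. If it is not, we still have $\lambda_i^K-\lambda_i^0\ge-\epsilon_i$. Summing over $i$ gives

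$$\tau(u+Ks,r)-\tau(u,r)\ge N(u,r)-2\delta.\tag{9}$$

**Step 3: Transitions cost slack.** Telescoping the definition of $g$ gives

$$\sum_{k=0}^{K-1}\big[g(u+ks+r)-g(u+ks)\big]=\big[H(u+Ks+r)-H(u+Ks)\big]-\big[H(u+r)-H(u)\big].$$

Apply Lemma 2(c) to both brackets on the right, and use (9) and $g\ge0$. If $N(u,r)\ge1$, we obtain

$$(1-2\delta)N(u,r)\log2\le\sum_{k=0}^{K-1}g(u+ks+r)+8\,\mathcal E(u,r)+8\,\mathcal E(u+Ks,r).$$

Set $N(u,r)=0$ when $u$ is not good. The right side is always nonnegative, so the inequality holds for every $u\ge s$. Since $\langle\mathcal E(\cdot,r)\rangle=11\bar g$,

$$\langle N(\cdot,r)\rangle\le\frac{(K+176)\bar g}{(1-2\delta)\log2}\le(K-1)(1+\eta)\frac{\bar g}{\log2}.$$

For each $u$, at most $(K-1)d+\sum_{r=1}^sN(u,r)$ pairs $(k,r)$ are active. Averaging and dividing by $(K-1)s$ proves the bound on $\langle w\rangle$. ∎

## D FIFD-Burst Regret

### D.1 Proof of Lemma 4

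**Existence.** Suppose $0\prec B\preceq B'$ and $B'-B=VV^\top$ with $V\in\mathbb R^{d\times q}$. The matrix $S=I_q+V^\top B^{-1}V$ has determinant $\det B'/\det B$. Its geometric mean eigenvalue lies between its extreme eigenvalues, so some unit vector $z$ satisfies $z^\top Sz=(\det S)^{1/q}$.

Adding the outer product of $Vz$ to $B$ multiplies the determinant by $(\det S)^{1/q}$. The remaining increment $V(I-zz^\top)V^\top$ is positive semidefinite of rank at most $q-1$. By induction, $B'-B$ splits into $q$ outer products with equal determinant ratios.

Let $S_j$ be the set of coordinates on which $\Lambda_j$ and $\Lambda_{j-1}$ differ. By (3), $|S_j|\le\lceil d/J\rceil+1\le q$. So group $j$ exists, and its vectors are supported on $S_j$. Any $p$ consecutive vectors have Gram matrix $I$, so the design is admissible.

**Regret.** Each coordinate belongs to at most $\lceil J/d\rceil+1$ consecutive sets $S_j$. Let $t>s$ lie in group $j$, and put $j_0=\max\{1,j-\lceil J/d\rceil\}$. Then $\Lambda_{j_0-1}$ equals the identity on $S_j$.

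Since $s=p+b$, the memory at step $t$ contains the previous period from group $j_0$ onward. It also contains all earlier vectors of the current period. Let $U$ be the Gram matrix of the earlier vectors of the current group. Then

$$A_{t-1}\succeq(2I-\Lambda_{j_0-1})+(\Lambda_{j-1}-I)+U.$$

The right side is positive definite and block diagonal with respect to $S_j$ and its complement. On $S_j$ it agrees with $\Lambda_{j-1}+U$. Therefore

$$c_t\le x_t^\top(\Lambda_{j-1}+U)^{-1}x_t=2^{d/n}-1.$$

The other $p-n$ steps of the period cost nothing. ∎

### D.2 Upper bounds in Theorem 3

Cycling through a basis gives $\Gamma\le1$. By enlarging the constants, we may therefore assume that $s$ is large, depending on $\beta$ in part (b).

**Case 1: $d\le\sqrt s$.** Take $m=2\lceil\sqrt{s\log2/8}\rceil$, $q=2$ and $J=dm/2$. Then $n=dm$ and $b=m+2$. Condition (3) holds because $m\le0.6\sqrt s$ for large $s$. Lemma 4 gives

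$$\rho\le\frac{dm(2^{1/m}-1)}{s-m-2}=a\Big(1+\frac{\log2}{2m}+\frac ms+O(s^{-1})\Big)=a\Big(1+\sqrt{\frac{2\log2}s}+O(s^{-1})\Big).$$

Since $a\le\Gamma_0$, all three upper bounds hold in this range.

**Case 2: $d>\sqrt s$.** For $q=O(\sqrt s)$, take $J=\lfloor(s-s/d-2q)/q\rfloor$. Since $b\le n/d+2q$, we have $n\le p$. Also $s-n\le s/d+3q$, so $n\ge s/2$. Whenever $d\le(1-1/q)n$, Lemma 4 gives

$$\rho-\Gamma_0\le2^{d/n}-2^{d/s}\le\frac{2d(s-n)}{ns}\le\frac{16q}s.$$

If $d\le(1-\beta)s$, the choice $q=\lceil2/\beta\rceil$ meets this condition. This proves the upper bound in (b), and that in (a) for $d\le s/2$.

If $s/2<d\le s-6\sqrt s$, the choice $q=\lceil\sqrt s\rceil$ meets the condition and gives (a). Finally, if $d>s-6\sqrt s$, then $\Gamma\le1$ and $\Gamma_0\ge1-O(s^{-1/2})$, which again gives (a). ∎

## E Second-Order Lower Bounds

We prove the lower bounds in Theorem 3(b) and (c). Fix an admissible design and $\eta\in(0,1)$, and let $g_0$ be as in Lemma 3. If $\bar g>g_0$, then (2) gives

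$$s(\rho-\Gamma_0)>g_0.\tag{10}$$

Now suppose $\bar g\le g_0$. Put $h(z)=e^z-1-z$ and $W=d/s+(1+\eta)\bar g/\log2$. By the identity in (2),

$$\rho-\Gamma_0=\bar g/s+\langle h(\ell)\rangle-h(a).$$

Jensen's inequality gives $\langle h(\ell)\rangle\ge\langle w\,h(\ell)\rangle\ge\langle w\rangle\,h(\langle w\ell\rangle/\langle w\rangle)$. For positive $x,y$, the function $xh(y/x)$ decreases in $x$ and increases in $y$. Lemma 3 therefore yields

$$\rho-\Gamma_0\ge\frac{\bar g}s+W\,h\Big(\frac{(1-\eta)a}W\Big)-h(a).\tag{11}$$

**Case 1: $d\le\sqrt s/4$.** In (11), use $h(z)\ge z^2/2$, $h(a)\le a^2$, and

$$\frac{\bar g}s\ge\frac{W\log2}{(1+\eta)s}-\frac as .$$

The AM–GM inequality then eliminates $W$ and gives

$$s(\rho-\Gamma_0)\ge\frac{d\log2}{\sqrt s}\left[(1-\eta)\sqrt{\frac{2\log2}{1+\eta}}-\frac{2d}{\sqrt s}\right].\tag{12}$$

For $\eta=1/4$ the bracket exceeds $1/4$. Together with (10), this proves (b) in this range.

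If $d=o(\sqrt s)$, the right side of (12) is eventually below $g_0$. Then (12) holds for every admissible design, whichever alternative applies. Letting $s\to\infty$ and then $\eta\to0$ proves (c).

**Case 2: $\sqrt s/4<d\le(1-\beta)s$.** Put $W_0=1-\beta/2$, and choose $\eta$ so that $\vartheta=(1-\eta)^2/W_0>1$. Decrease $g_0$ so that $(1+\eta)g_0/\log2\le\beta/2$. Then $W\le W_0$.

Since $(1-\eta)/W_0>1$, comparing power series gives $W_0\,h((1-\eta)a/W_0)\ge\vartheta h(a)$. By (11),

$$s(\rho-\Gamma_0)\ge(\vartheta-1)\frac{sa^2}2\ge\frac{(\vartheta-1)\log^22}{32}.$$

This constant and the one in (10) depend only on $\beta$, which completes the proof. ∎
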